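\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Out}{\textsc{Outliers}}

\title{On Approximating Approval-Based Committees\\ in the Presence of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider committee selection from approval votes when only an $\alpha$ fraction of the voters is counted and the rest may be discarded as outliers. For the approval rule, electing the usual winners and then discarding the least satisfied voters is an $\alpha$-approximation. We prove that this is optimal for every fixed $\alpha\in(0,1)$, assuming the Exponential Time Hypothesis (ETH). The reason is a gap theorem. Under ETH, no polynomial time algorithm can tell whether some committee draws all its support from a vanishing fraction of the voters, or every committee draws its support almost uniformly from the whole electorate.

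Still under ETH, we determine the best approximation ratio of every concave Thiele rule with outliers, up to an absolute constant factor. For proportional approval voting it is $(2+o(1))/\ln(1/\alpha)$ as $\alpha\to0$. Finally, under Gap-ETH, the ratio $\alpha$ for the approval rule remains optimal for algorithms that are fixed parameter tractable in the committee size.
\end{abstract}

\section{Introduction}

In an approval election each of $n$ voters names the candidates that he or she finds acceptable, and a committee of $m^*$ out of the $m$ candidates has to be chosen. The \emph{approval rule} maximizes the total number of approvals received by the committee. More generally, a \emph{Thiele rule} gives utility $w(u)$ to a voter who approves $u$ committee members, and maximizes the total utility. Besides the approval rule, this family contains the Chamberlin--Courant rule and proportional approval voting (PAV)~\cite{LS}.

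\paragraph{Motivation}
A committee may be excellent for a large part of the electorate and yet look unremarkable when all votes are added up. For this reason Dey, Misra, and Narahari~\cite{DMN} proposed to treat some votes as outliers. The question that motivates their work is how high the approval score per vote can be if only $n^*$ votes, of our choice, are counted. They show that the exact question is NP-hard. They also show that the complementary \emph{disapproval} score cannot be approximated, since it is hard to decide whether it is zero.

These results leave open whether outliers can be put to use approximately. Hardness of a zero test says nothing about approximating the approval score, or about algorithms that discard more votes than the optimum does. There is an obvious baseline: elect the usual winners, and afterwards discard the voters who like them least. If $n^*\ge\alpha n$, this achieves an $\alpha$ fraction of the optimum, although the outliers play no part in the choice of the committee. We ask whether any efficient algorithm has a better guarantee.

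\paragraph{Our Framework}
We fix the fraction $\alpha$ of non-outliers and look for the best approximation ratio as a function of $\alpha$. A \emph{Thiele function} is a nondecreasing concave function $w$ on the nonnegative integers with $w(0)=0$ and $w(1)=1$. We assume that its values are rational and computable in polynomial time. For a rational constant $\alpha\in(0,1)$ we study the following problem.

\medskip\noindent
\fbox{\begin{minipage}{.96\linewidth}
$w$-\Out$(\alpha)$\\
\textbf{Input:} Votes $S_1,\dots,S_n$ over $m$ candidates, and a committee size $m^*$.\\
\textbf{Task:} Find a committee $X$ of size $m^*$ and a set $V^*$ of $n^*=\lceil\alpha n\rceil$ voters that maximize the score $\sum_{v\in V^*}w(|X\cap S_v|)$.
\end{minipage}}
\medskip

We write \textsc{Approval}-\Out$(\alpha)$ when $w(u)=u$, and \textsc{PAV}-\Out$(\alpha)$ when $w(u)=1+\frac12+\dots+\frac1u$.

\subsection{Our Contributions}

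Our first result says that the baseline cannot be improved, however few or many outliers are allowed.

\begin{theorem}\label{thm:av}
For every $\alpha$, \textsc{Approval}-\Out$(\alpha)$ has a polynomial time $\alpha$-approximation algorithm. Assuming ETH, it has no polynomial time $(\alpha+\eps)$-approximation algorithm for any constant $\eps>0$.
\end{theorem}

Rules with diminishing returns can do much better. For a positive integer $u$ define
\[
\tau_\alpha(u)=\max\Big\{j\in\{1,\dots,u\}:\Big(\frac{\alpha u}{j}\Big)^{j}\ge\alpha\Big\},
\qquad
\kappa_w(\alpha)=\inf_{u\ge1}\frac{w(\tau_\alpha(u))}{w(u)}.
\]
Informally, take enough approvals to give $u$ to each of $\alpha n$ voters, and scatter them at random over all voters. Then $\tau_\alpha(u)$ is roughly what the luckiest $\alpha n$ voters receive. Since $\tau_\alpha(u)\ge\max\{1,\lfloor\alpha u\rfloor\}$, we have $\alpha/2\le\kappa_w(\alpha)\le1$.

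\begin{theorem}\label{thm:thiele}
For every Thiele function $w$ and every $\alpha$, $w$-\Out$(\alpha)$ has a polynomial time $\kappa_w(\alpha)/16$-approximation algorithm. Assuming ETH, no polynomial time algorithm has a ratio exceeding $100\,\kappa_w(\alpha)$.
\end{theorem}

For PAV we also find the leading constant.

\begin{theorem}\label{thm:pav}
For every $\eps>0$ and all sufficiently small $\alpha$, \textsc{PAV}-\Out$(\alpha)$ has a polynomial time algorithm with ratio $(2-\eps)/\ln(1/\alpha)$. Assuming ETH, it has none with ratio $(2+\eps)/\ln(1/\alpha)$.
\end{theorem}

All our lower bounds come from one construction. Call an election \emph{$p$-regular}, for $p>0$, if every candidate is approved by exactly $pn$ voters. For a set $X$ of candidates let $f_X(v)=|X\cap S_v|/|X|$. In a $p$-regular election $\E_vf_X(v)=p$ for every $X$, where $v$ is a uniformly random voter. Throughout, $N=m+n$.

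\begin{theorem}\label{thm:gap}
Assume ETH. There is a constant $C$ such that, for $\gamma=N^{-1/(\log\log N)^C}$, no polynomial time algorithm distinguishes the following cases, given a $p$-regular election and $m^*\le m$.
\begin{itemize}
\item \emph{Concentrated:} there is a committee of size $m^*$ such that at most $\gamma n$ voters approve any of its members.
\item \emph{Spread:} every set $X$ of at least $\gamma m^*$ candidates satisfies $\E_v|f_X(v)-p|\le\gamma p$.
\end{itemize}
\end{theorem}

In the language of pseudorandomness, it is ETH-hard to distinguish a bipartite graph that is an extractor from one that is not even a disperser.

Theorem~\ref{thm:gap} also shows that the inapproximability of disapproval survives generous relaxations of the problem. Define the \emph{disapproval rate} of $X$ on $V^*$ as $\sum_{v\in V^*}|X\setminus S_v|/(|X||V^*|)$.

\begin{corollary}\label{cor:dis}
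Assume ETH and fix $\eps\in(0,1)$. Suppose we are promised that some committee of size $m^*$ is unanimously approved by all but $\eps n$ voters. No polynomial time algorithm always finds at least $\eps m^*$ candidates and at least $\eps n$ voters whose disapproval rate is at most $1-\eps$ times the best rate of a committee on the whole electorate.
\end{corollary}

\emph{Parameterized Results.} Our last theorem shows that a small committee does not help, and that a constant density of approvals does.

\begin{theorem}\label{thm:par}
Fix $\alpha$ and $\eps\in(0,1)$, and consider \textsc{Approval}-\Out$(\alpha)$.
\begin{enumerate}
\item[(a)] On instances with $\OPT\ge p\,n^*m^*$, a randomized algorithm achieves ratio $1-\eps$ in time $(4m)^{O(\log(1/\alpha)/(p\eps^2))}N^{O(1)}$.
\item[(b)] Assume Gap-ETH. For every $C$ there are constants $k$ and $p>0$ such that no algorithm achieves ratio $\alpha+\eps$ in time $O(N^C)$, even on $p$-regular elections with $m^*=k$.
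\end{enumerate}
\end{theorem}

Part (b) rules out running time $g(m^*)N^{O(1)}$ for every function $g$. Moreover, $p$-regular elections have $\OPT\ge p\,n^*m^*$. So under Gap-ETH the class of instances with $\OPT\ge p\,n^*m^*$ has a sharp transition. It admits a randomized approximation scheme if $p$ is a constant, and no constant ratio above $\alpha$ if $p=p(N)$ tends to zero, however slowly.

\subsection{Related Work}

The model is due to Dey, Misra, and Narahari~\cite{DMN}, who study its parameterized complexity and give approximation algorithms for the minisum rule. Outliers were considered earlier for consensus strings~\cite{BLL,BLLPW}. Theorem~\ref{thm:par}(a) is a direct adaptation of the sampling arguments in~\cite{BLL,DMN}, included to complement part (b). Without outliers, tight approximation ratios for PAV and many other Thiele rules are known~\cite{DMMS,BFF}. We know of no earlier tight ratios for the approval rule or PAV with outliers.

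\textsc{Approval}-\Out{} is a bipartite form of \textsc{Densest $k$-Subgraph}. Khot~\cite{Khot} ruled out an approximation scheme for that problem, unless NP has randomized subexponential algorithms. Manurangsi~\cite{Man17} proved almost polynomial inapproximability under ETH. His planted subgraph contains a vanishing fraction of the vertices, so the result does not address a constant $\alpha$. Related biclique problems are hard under Feige's hypothesis~\cite{Feige} and under the Small Set Expansion Hypothesis~\cite{Man18}; we use neither.

The closest result to Theorem~\ref{thm:gap} is by Khot and Saket~\cite{KS}. Their assumption, that NP has no subexponential algorithms, is weaker than ours. In our terms, they show for constant $\gamma$ that the concentrated case is hard to distinguish from the case where every committee \emph{touches} $(1-\gamma)n$ voters. Such a committee may still receive nearly all its approvals from a few voters. Bounding the approval score requires control of the entire distribution of approvals, which the spread case provides.

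Our reduction borrows several ideas. Using partial assignments as the objects of a subexponential reduction comes from birthday repetition~\cite{AIM,BKRW,Man17}, and Braverman et al.~\cite{BKRW} analyze such a reduction by entropy. Lemma~\ref{lem:proj} is in the spirit of the sampling lemma of Nisan and Zuckerman~\cite{NZ}. The hashing step uses the calculation behind the leftover hash lemma~\cite{ILL}, and plays the role of the OR-product in~\cite{KS}. Shrinking a planted solution by subsampling, as in Lemma~\ref{lem:fpt}, follows~\cite{CCK}.

\section{Preliminaries}

\paragraph{Approval Voting}
Different voters may cast identical votes. We extend a Thiele function to the nonnegative reals by linear interpolation. Then $w(u)=u$ on $[0,1]$, $w(u)\le u$ everywhere, and $w(au)\le a\,w(u)$ for $a\ge1$. The score of a committee is its score on the best $n^*$ voters, and $\OPT$ is the highest score of a committee.

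\paragraph{Algorithmic Terminology}
An algorithm has ratio $\rho$ if its output has score at least $\rho\cdot\OPT$. A randomized algorithm must achieve this with probability $2/3$. We write $[L]=\{1,\dots,L\}$ and $z_+=\max\{z,0\}$, and we measure the entropy $H$ with natural logarithms.

A 3-CNF formula with $s$ clauses is \emph{$\lambda$-far} if no assignment satisfies more than $(1-\lambda)s$ clauses. ETH~\cite{IPZ} states that, for some $\zeta>0$, satisfiability cannot be decided in time $O(2^{\zeta s})$. Gap-ETH~\cite{Din16,MR} states that, for some $\zeta,\lambda>0$, no randomized algorithm distinguishes satisfiable from $\lambda$-far formulas in time $O(2^{\zeta s})$. Dinur's PCP theorem~\cite{Din07} creates a constant gap while increasing the number of clauses by a polylogarithmic factor. It therefore gives the following.

\begin{proposition}\label{prop:pcp}
Assume ETH. There are constants $\lambda\in(0,1)$ and $C_0\ge1$ such that satisfiable and $\lambda$-far formulas with $s$ clauses cannot be distinguished in time $2^{O(s/(\log s)^{C_0})}$.
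\end{proposition}

\section{Classical Complexity: Detecting Concentrated Support}\label{sec:gap}

Let $\varphi$ be a formula with $s$ clauses, each with exactly three literal occurrences, that is either satisfiable or $\lambda$-far. The construction has three parameters: a power of two $b$ with $2\le b\le s$, a positive integer $\ell$, and a multiple $\beta\in(0,1)$ of $4^{-\ell}$. We may assume that $b$ divides $s$, by adding fewer than $b$ clauses on new variables and halving $\lambda$. Put
\[
r=\Big\lceil\frac{12}{\lambda}\Big\rceil,\qquad L=\frac{rs}{b},\qquad
\theta=\frac{\lambda^2}{288\,b},\qquad \delta=\frac{\lambda\theta^2}{48}=\Theta(b^{-2}).
\]
We will always choose $\ell$ so that
\begin{equation}\label{eq:ell}
\ell(1+\ln b)\le\delta L/2.
\end{equation}

\paragraph{Candidates}
Two distinct literal occurrences \emph{conflict} if they lie in the same clause or are negations of each other. If $\varphi$ is $\lambda$-far, a conflict-free set has at most $(1-\lambda)s$ occurrences.

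Split the clauses into $s/b$ blocks of size $b$, and create $r$ \emph{positions} for each block. For a position $j\in[L]$, let $\Sigma_j$ be the set of $3b$ occurrences in its block. The candidates are the words $x\in\Sigma_1\times\dots\times\Sigma_L$ in which no two entries conflict. The committee size is $m^*=b^L$.

\paragraph{Voters}
Let $\F$ be the field of order $(4b)^\ell$, and fix $K\subseteq\F$ of size $\beta4^\ell$. For $J=(j_1,\dots,j_\ell)\in[L]^\ell$ write $x_J=(x_{j_1},\dots,x_{j_\ell})$. We regard $x_J$ as an element of $\F$ through a fixed injection of $\Sigma_{j_1}\times\dots\times\Sigma_{j_\ell}$. There is one voter for every triple $(J,a_0,a_1)\in[L]^\ell\times\F^2$, and
\[
(J,a_0,a_1)\text{ approves }x\iff a_0+a_1x_J\in K.
\]
The election is $p$-regular with $p=\beta b^{-\ell}$. It has $m\le(3b)^L$ and $n=L^\ell(4b)^{2\ell}$, and it can be built in time polynomial in $(3b)^L$ and $n$. Note that for random $a_0,a_1$, the events $a_0+a_1y\in K$ for $y\in\F$ are pairwise independent and have probability $p$.

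We begin with the forward direction.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, there is a committee $X^*$ of size $b^L$ such that
\begin{enumerate}
\item[(i)] at most $\beta n$ voters approve some member of $X^*$;
\item[(ii)] at least $(1-\ell^2/L)(\beta-\beta^2/2)n$ voters approve at least $b^{L-\ell}$ members of $X^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a satisfying assignment and select one true occurrence in each clause. Let $X^*$ consist of all words whose entries are selected. These $b^L$ words are candidates. For each $J$ the projection $x_J$ takes at most $b^\ell$ values on $X^*$. Since $b^\ell p=\beta$, the union bound gives (i).

The entries of a random $J$ are distinct with probability at least $1-\ell^2/L$. In that case there are exactly $b^\ell$ values, each taken by $b^{L-\ell}$ members of $X^*$. By pairwise independence and inclusion--exclusion, some value is mapped into $K$ with probability at least $\beta-\beta^2/2$. This gives (ii).
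\end{proof}

If there are fewer than $b^L$ candidates, then $\varphi$ is unsatisfiable and all our reductions answer at once. So we assume $m\ge b^L$.

The reverse direction takes three steps. A uniform member of $X^*$ has independent entries, each of entropy $\ln b$. The first step shows that, if $\varphi$ is far from satisfiable, the same total entropy forces larger entropies on the individual entries.

\begin{lemma}\label{lem:entropy}
Let $\varphi$ be $\lambda$-far, and let $x$ be a random candidate with any distribution such that $H(x)\ge L(\ln b-\delta)$. Then $\frac1L\sum_{j}H(x_j)\ge\ln b+\delta$.
\end{lemma}

\begin{proof}
Write $h=\frac1L\sum_jH(x_j)$ and suppose that $h<\ln b+\delta$. Let $A_j=\{a\in\Sigma_j:\Pr[x_j=a]\ge\theta\}$. Say that distinct positions $i,j$ \emph{clash} if some $a\in A_i$ conflicts with some $a'\in A_j$. In that case the pair $(a,a')$ has probability zero under the law of $(x_i,x_j)$, and probability at least $\theta^2$ under the product of the marginals. The mutual information of $x_i$ and $x_j$ is therefore at least $\ln\frac1{1-\theta^2}\ge\theta^2$.

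Take a maximal matching of clashing pairs, and let its size be $\mu L$. Subadditivity of entropy over the matched pairs and the unmatched positions gives $H(x)\le Lh-\mu L\theta^2$. Hence $\mu\le2\delta/\theta^2=\lambda/24$.

Let $I$ be the set of occurrences that lie in $A_j$ for at least two unmatched positions $j$. If two members of $I$ conflicted, we could choose distinct unmatched positions for them, and these would clash. By maximality, then, $I$ is conflict-free and $|I|\le(1-\lambda)s$. A member of $I$ lies in at most $r$ sets $A_j$. Any other occurrence lies in $A_j$ for at most one unmatched $j$. Using $rs=Lb$, we obtain
\begin{equation}\label{eq:count}
\sum_j|A_j|\le r(1-\lambda)s+3s+2\mu L\cdot3b\le Lb\,(1-\lambda/2).
\end{equation}

Put $\omega_j(a)=1$ for $a\in A_j$ and $\omega_j(a)=\lambda/12$ for the other $a\in\Sigma_j$. Since $\Pr[x_j\notin A_j]\le3b\theta$, Gibbs' inequality gives
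\[
H(x_j)\le\ln\sum_a\omega_j(a)+\E\ln\frac1{\omega_j(x_j)}
\le\ln\Big(|A_j|+\frac{\lambda b}4\Big)+3b\theta\cdot\frac{12}\lambda .
\]
The last term equals $\lambda/8$. By~\eqref{eq:count} and concavity of the logarithm,
\[
h\le\ln\big(b(1-\lambda/4)\big)+\lambda/8\le\ln b-\lambda/8<\ln b-\delta .
\]
This contradicts $Lh\ge H(x)$.
\end{proof}

The surplus $\delta$ is small, but it persists after conditioning on a few entries. The second step accumulates it over $\ell$ entries. For a set $X$ of candidates, let $\nu_J(y)$ be the fraction of $x\in X$ with $x_J=y$. Call $y$ \emph{heavy for $J$} if $\nu_J(y)>b^{-\ell}e^{-\delta\ell/2}$.

\begin{lemma}\label{lem:proj}
Let $\varphi$ be $\lambda$-far and $|X|\ge e^{-\delta L/2}b^L$. For independent uniform $x\in X$ and $J\in[L]^\ell$,
\[
\Pr[x_J\text{ is heavy for }J]\le\exp\big(-\delta^2\ell/(24b)\big).
\]
\end{lemma}

\begin{proof}
Let $X_i$ be the set of words in $X$ that agree with $x$ at $j_1,\dots,j_i$. Thus $X_0=X$ and $\nu_J(x_J)=|X_\ell|/|X|$. Call a set \emph{large} if it has at least $e^{-\delta L}b^L$ elements.

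Condition on $j_1,\dots,j_{i-1}$ and on the entries of $x$ at these positions, and suppose that $X_{i-1}$ is large. Then $x$ is uniform on $X_{i-1}$, and $j_i$ is uniform and independent of $x$. Let $Z=\ln(|X_{i-1}|/|X_i|)\ge0$. Its conditional mean is the average entropy of an entry of $x$, so $\E Z\ge\ln b+\delta$ by Lemma~\ref{lem:entropy}. Also $\E Z^2\le3b$, because an entry has at most $3b$ values and $q\ln^2q\le1$ for $0<q\le1$. Let $t=\delta/(6b)$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ we get
\[
\E e^{-tZ}\le1-t(\ln b+\delta)+\tfrac32bt^2\le\exp\big(-t(\ln b+3\delta/4)\big).
\]
Define $Y_i=(|X_i|/|X|)^t$ if $X_0,\dots,X_{i-1}$ are all large, and $Y_i=0$ otherwise. By induction, $\E Y_\ell\le\exp(-t\ell(\ln b+3\delta/4))$.

If $x_J$ is heavy, then $|X_\ell|/|X|\ge e^{-\delta L/2}$ by~\eqref{eq:ell}. So every $X_i$ is large, and $Y_\ell>\exp(-t\ell(\ln b+\delta/2))$. By Markov's inequality this has probability at most $e^{-t\ell\delta/4}$, as claimed.
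\end{proof}

Thus the projection of $X^*$ has at most $b^\ell$ values, whereas for a far formula the projection of any committee is typically spread over many more. The third step shows that the voters separate these two situations. Put
\[
\xi=2\exp\big(-\delta^2\ell/(24b)\big)+\beta^{-1/2}e^{-\delta\ell/4}.
\]

\begin{lemma}\label{lem:no}
If $\varphi$ is $\lambda$-far and $|X|\ge e^{-\delta L/2}b^L$, then $\E_v|f_X(v)-p|\le\xi p$.
\end{lemma}

\begin{proof}
Fix $J$, and let $v=(J,a_0,a_1)$ with $a_0,a_1$ random. Then
\[
f_X(v)-p=\sum_y\nu_J(y)\big(\mathbf 1[a_0+a_1y\in K]-p\big).
\]
The heavy terms have total expected absolute value at most $2p\sum_{y\text{ heavy}}\nu_J(y)$. The other terms have mean zero and are pairwise independent. Their sum has variance at most
\[
p\sum_{y\text{ not heavy}}\nu_J(y)^2\le p\,b^{-\ell}e^{-\delta\ell/2}=p^2\beta^{-1}e^{-\delta\ell/2},
\]
so its expected absolute value is at most $p\beta^{-1/2}e^{-\delta\ell/4}$. Now average over $J$ and apply Lemma~\ref{lem:proj}.
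\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\varphi$ from Proposition~\ref{prop:pcp}, with $s$ large. Let $b$ be the least power of two that is at least $(\log s)^{C_0+1}$, and set
\[
\ell=\Big\lfloor\frac{\delta L}{2\ln(4bL)}\Big\rfloor,\qquad\beta=2^{-\lfloor\delta\ell/4\rfloor}.
\]
Then~\eqref{eq:ell} holds and $n\le(4bL)^{2\ell}\le e^{\delta L}$. Since $b^L\le m\le(3b)^L$, we have $\ln N=\Theta(L\ln b)=O(s/(\log s)^{C_0})$ and $\log\log N=\Theta(\log s)$.

The quantities $b$, $1/\delta$, and $L/\ell$ are polylogarithmic in $s$, and $\beta^{-1/2}\le e^{\delta\ell/8}$. Hence each of $\beta$, $\xi$, and $e^{-\delta L/2}$ is at most $\exp(-L/(\log s)^{O(1)})$. This is at most $\gamma$ for a suitable constant $C$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the election is concentrated if $\varphi$ is satisfiable and spread if $\varphi$ is $\lambda$-far. A polynomial time test would contradict Proposition~\ref{prop:pcp}.
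\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dis}]
Complement every vote in an instance of Theorem~\ref{thm:gap}, with $N$ so large that $\gamma<\eps^2$. Every committee now has disapproval rate $p$ on the whole electorate. A concentrated instance satisfies the promise. In a spread instance, whenever $|X|\ge\eps m^*$ and $|V^*|\ge\eps n$, the rate is at least $p-\gamma pn/|V^*|>(1-\eps)p$. So the algorithm would distinguish the two cases.
\end{proof}

\section{Parameterized Complexity Results}

This section concerns \textsc{Approval}-\Out$(\alpha)$. We first give the algorithm for dense instances.

\begin{lemma}\label{lem:dense}
Suppose $\OPT\ge p\,n^*m^*$, let $\eta\in(0,1/4)$, and put $d=\lceil3\ln(4m)/(p\eta^2)\rceil$. Sample $d$ voters with replacement, and elect the $m^*$ candidates they approve most often. With probability at least $\alpha^d/2$, this committee has score at least $(1-4\eta)\OPT$.
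\end{lemma}

\begin{proof}
Let $(X^*,V^*)$ be optimal. With probability at least $\alpha^d$ all samples lie in $V^*$, and we condition on this event. Let $q_c$ and $\hat q_c$ be the fractions of $V^*$ and of the sample that approve $c$. By Bernstein's inequality, $|\hat q_c-q_c|>\eta(q_c+p)$ has probability at most $2e^{-d\eta^2p/3}\le1/(2m)$. So with probability at least $1/2$ this happens for no $c$. The elected committee $X$ then satisfies
\[
(1+\eta)\sum_{c\in X}q_c\ge(1-\eta)\sum_{c\in X^*}q_c-2\eta pm^*\ge(1-3\eta)\frac{\OPT}{n^*}.
\]
Its score on $V^*$ is $n^*\sum_{c\in X}q_c\ge(1-4\eta)\OPT$.
\end{proof}

For the lower bound we use the fact that Lemma~\ref{lem:no} applies to sets exponentially smaller than the committee.

\begin{lemma}\label{lem:fpt}
Fix $\gamma\in(0,1)$ and constants $b,\ell,\beta$ with $\beta\le\alpha$ and $\xi\le\gamma$. There is a constant $k$ such that the following holds for large $s$. In the election of Section~\ref{sec:gap}, keep each candidate independently with probability $2k/b^L$, and set the committee size to $k$. With probability at least $0.9$,
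\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, some committee has score $pnk$;
\item[(ii)] if $\varphi$ is $\lambda$-far, every committee has score at most $pk(n^*+4\gamma n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition~\eqref{eq:ell} holds for large $s$, and $p$ is a constant. Let $k_0=\lceil1/(p\gamma^2)\rceil$, and choose $k\ge20$ with $\gamma k\delta/2>k_0\ln(3b)$.

In the forward direction, Chebyshev's inequality shows that at least $k$ members of $X^*$ survive with probability at least $0.9$. By Lemma~\ref{lem:yes}(i), all their approvals can be counted.

In the reverse direction, call a candidate $x$ \emph{biased} towards a set $U$ of voters if
\[
\E_v\big[(f_{\{x\}}(v)-p)\mathbf 1_U(v)\big]>\gamma p .
\]
Fewer than $e^{-\delta L/2}b^L$ candidates are biased towards any given $U$, as otherwise the set of these candidates would violate Lemma~\ref{lem:no}. For a sequence $R$ of $k_0$ candidates, let $f_R$ be the average of $f_{\{x\}}$ over $R$, and put $U_R=\{v:f_R(v)>p\}$. The probability that, for some $R$, at least $\gamma k$ survivors are biased towards $U_R$ is at most
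\[
(3b)^{Lk_0}\big(2ke^{-\delta L/2}\big)^{\lceil\gamma k\rceil}=o(1).
\]
Assume that this does not happen, and let $X$ be any set of $k$ survivors. If the entries of $R$ are drawn independently from $X$, then
\[
\E_R\E_v|f_R-f_X|\le\E_v\sqrt{f_X/k_0}\le\sqrt{p/k_0}\le\gamma p .
\]
Fix an $R$ with $\E_v|f_R-f_X|\le\gamma p$. Then
\[
\E_v(f_X-p)_+\le\E_v\big[(f_R-p)\mathbf 1_{U_R}\big]+\gamma p
\le\E_v\big[(f_X-p)\mathbf 1_{U_R}\big]+2\gamma p\le4\gamma p .
\]
In the last step we average over the members of $X$. At most a $\gamma$ fraction are biased and contribute at most $p$ each, while the others contribute at most $\gamma p$ each. Summing $kf_X\le kp+k(f_X-p)_+$ over any $n^*$ voters gives (ii).
\end{proof}

\section{Approximation Results}

\subsection{Approximation Algorithms}

Fix a Thiele function $w$ and a rational $\eta\in(0,1]$. Writing $z_v=\sum_{c\in S_v}z_{vc}$, consider the program
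\begin{align*}
\text{maximize}\quad&\sum_vy_v\,w(z_v/y_v)\\
\text{subject to}\quad&\sum_cx_c=m^*,\qquad\sum_vy_v\le(1+\eta)n^*,\qquad 0\le x_c\le1,\qquad\eta\alpha\le y_v\le1,\\
&0\le z_{vc}\le\min\{x_c,y_v\},\qquad z_v\le m^*y_v.
\end{align*}
On $[0,m^*]$ the function $w$ is a minimum of $m^*$ affine functions, so this can be written as a linear program. Its value $\mathrm{LP}$ is at least $\OPT$. To see this, let $x$ be the indicator of an optimal committee. Give the non-outliers $y_v=1$ and $z_{vc}=x_c$, and give the outliers $y_v=\eta\alpha$ and $z_{vc}=0$.

Fix an optimal solution and put $u_v=z_v/y_v$. Draw $m^*$ candidates independently, each equal to $c$ with probability $x_c/m^*$, and let $X$ be the set of candidates drawn. Define
\[
\pi(y,u,j)=\frac12\Big(\min\Big\{1,\frac{y(u-j+1)}j\Big\}\Big)^j.
\]

\begin{lemma}\label{lem:draw}
For every voter $v$ and integer $1\le j\le\max\{1,u_v\}$, we have $\Pr[|X\cap S_v|\ge j]\ge\pi(y_v,u_v,j)$.
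\end{lemma}

\begin{proof}
Note that $j\le m^*$. Let $\mu=\min\{j,\,y_v(u_v-j+1)\}$. While fewer than $j$ distinct members of $S_v$ have been drawn, the next draw is a new member with probability at least $(z_v-(j-1)y_v)/m^*\ge\mu/m^*$. So the probability in question is at least $\Pr[\mathrm{Bin}(m^*,\mu/m^*)\ge j]$.

We can generate this binomial from $\mathrm{Bin}(m^*,j/m^*)$ by keeping each success with probability $\mu/j$. An integer mean of a binomial distribution is also its median~\cite{KB}, so there are at least $j$ successes with probability at least $1/2$. The first $j$ of them are all kept with probability $(\mu/j)^j$.
\end{proof}

The events in Lemma~\ref{lem:draw} may be strongly correlated across voters, so more than $n^*$ voters may be lucky at once. The next lemma deals with this by a threshold argument.

\begin{lemma}\label{lem:round}
Let $A,B>0$ be rational. Suppose that for all $y\in[\eta\alpha,1]$ and $u>0$ there is an integer $1\le j\le\max\{1,u\}$ with
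\begin{equation}\label{eq:AB}
w(u)\le A\,w(j)\qquad\text{and}\qquad y\,w(u)\le B\,w(j)\,\pi(y,u,j).
\end{equation}
Then $w$-\Out$(\alpha)$ has a deterministic polynomial time algorithm with ratio $1/((1+\eta)A+B)$.
\end{lemma}

\begin{proof}
For each voter with $u_v>0$, find such an integer $j_v$ for $(y_v,u_v)$ by trying all values. Define $q$ by $\mathrm{LP}=((1+\eta)A+B)\,qn^*$, and let $W$ be the set of these voters with $w(j_v)>q$. The voters outside $W$ contribute at most $Aq(1+\eta)n^*$ to $\mathrm{LP}$. So those in $W$ contribute at least $Bqn^*$. By Lemma~\ref{lem:draw} and~\eqref{eq:AB}, the quantity
\[
\Phi(X)=\sum_{v\in W}w(j_v)\,\mathbf 1\big[|X\cap S_v|\ge j_v\big]
\]
has expectation at least $qn^*$.

We find an outcome with $\Phi(X)\ge qn^*$ by the method of conditional expectations. The required probabilities are sums of multinomial terms. They can be computed by a dynamic program over the candidates that records the number of draws used and the number of distinct members of $S_v$ drawn.

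If at least $n^*$ voters contribute to $\Phi(X)$, keep $n^*$ of them; each has utility more than $q$. Otherwise keep all of them, together with arbitrary others. In both cases the score is at least $qn^*$. Filling up $X$ to size $m^*$ does not lower it.
\end{proof}

\subsection{Hardness of Approximation}

In the election of Section~\ref{sec:gap}, voters approve a huge number of committee members. To treat general $w$, we thin the votes until this number is a constant of our choice.

\begin{lemma}\label{lem:thin}
Assume ETH, and fix $w$, $\alpha$, and positive integers $u,j$. No polynomial time algorithm for $w$-\Out$(\alpha)$ has a constant ratio exceeding
\[
\rho(u,j)=\frac{w(j)\,\big(\alpha+(2\alpha u)^{j+1}/(j+1)!\big)}{w(u)\,(\alpha-\alpha^2/2)\,\big(1-1/(2\sqrt u)\big)}.
\]
\end{lemma}

\begin{proof}
Take $\varphi$ and $b$ as in the proof of Theorem~\ref{thm:gap}, but now let $\ell=b^6$ and $\beta=\lfloor\alpha4^\ell\rfloor4^{-\ell}$. Then~\eqref{eq:ell} holds for large $s$. As $s\to\infty$ we have $\beta\to\alpha$ and $\ell^2/L\to0$. Since $\delta^2\ell/b=\Theta(b)$, we also have $\xi\to0$.

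Embed the candidates in the field $\F'$ of order $(4b)^L$, and fix $K'\subseteq\F'$ of density $\sigma=u\,b^{\ell-L}$. Replace each voter $v$ by one copy for each polynomial $g$ of degree at most $j$ over $\F'$. That copy approves $\{x\in S_v:g(x)\in K'\}$. In a random copy of $v$, each approval survives with probability $\sigma$, and these events are $(j+1)$-wise independent. The new election has size $2^{O(L\ln b)}$. Let $n'$ be its number of voters.

Suppose that $\varphi$ is satisfiable. Take a voter from Lemma~\ref{lem:yes}(ii), and fix exactly $b^{L-\ell}$ of its approvals in $X^*$. The number $Z$ of these that survive in a random copy has mean $u$ and variance at most $u$. Therefore
\[
\E\,w(Z)\ge\frac{w(u)}u\,\E\min\{Z,u\}=\frac{w(u)}u\Big(u-\frac12\E|Z-u|\Big)\ge w(u)\Big(1-\frac1{2\sqrt u}\Big).
\]
By Lemma~\ref{lem:yes}(i), all voters with positive utility can be kept. So $\OPT/n'$ is at least the denominator of $\rho(u,j)$, minus $o(1)$.

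Now suppose that $\varphi$ is $\lambda$-far, and let $X$ be any committee. Let $Z_v$ be the number of its members approved by a random copy of $v$. Then $\E Z_v=\sigma b^Lf_X(v)=u\beta f_X(v)/p$.

If $f_X(v)>2p$, then $f_X(v)\le2|f_X(v)-p|$. By Lemma~\ref{lem:no} and $w(z)\le z$, the copies of all such voters have total utility at most $2u\beta\xi n'=o(n')$.

For every other voter $\E Z_v\le2\alpha u$. Concavity and $(j+1)$-wise independence give
\[
w(Z_v)\le w(j)\big(1+(Z_v-j)_+\big)\le w(j)\Big(1+\binom{Z_v}{j+1}\Big),
\qquad
\E\binom{Z_v}{j+1}\le\frac{(2\alpha u)^{j+1}}{(j+1)!}.
\]
Sum the constant term over the $\lceil\alpha n'\rceil$ non-outliers, and the binomial term over all copies of these voters. It follows that $\OPT/n'$ is at most the numerator of $\rho(u,j)$, plus $o(1)$. An algorithm with a better ratio would thus contradict Proposition~\ref{prop:pcp}.
\end{proof}

\subsection{Proofs of the Main Theorems}

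\begin{proof}[Proof of Theorem~\ref{thm:av}]
The $m^*$ most approved candidates receive at least $\OPT$ approvals in total. Their $n^*$ strongest supporters supply at least an $n^*/n\ge\alpha$ fraction of these.

For hardness, use the elections constructed for Theorem~\ref{thm:gap}, in which $n\to\infty$ and $\gamma\to0$. In the concentrated case all supporters of some committee can be kept, so $\OPT=pnm^*$. In the spread case,
\[
\OPT\le m^*(pn^*+\gamma pn)=(\alpha+o(1))\,pnm^* .
\]
An $(\alpha+\eps)$-approximation distinguishes the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thiele}]
Write $\kappa=\kappa_w(\alpha)$. For the algorithm, we verify~\eqref{eq:AB} with $\eta=1$, $A=4/\kappa$, and $B=8/\kappa$.

If $u\le1$, take $j=1$. Then $w(u)=u$ and $\pi=yu/2$, so~\eqref{eq:AB} holds whenever $A\ge1$ and $B\ge2$.

If $u>1$, let $u_0=\lfloor u\rfloor$, $\tau=\tau_\alpha(u_0)$, and $j=\lceil\tau/2\rceil$. Then
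\[
w(u)\le2w(u_0)\le2w(\tau)/\kappa\le4w(j)/\kappa .
\]
From $u_0\ge\tau$ and $\tau-j\ge j-1$ we get $u_0(\tau-j)\ge\tau(j-1)$, and hence $(u-j+1)/j\ge u_0/\tau$. Since $j\le\tau$ and $y\ge\alpha$,
\[
2\pi(y,u,j)\ge\min\big\{1,(yu_0/\tau)^\tau\big\}\ge\min\big\{1,(y/\alpha)^\tau\alpha\big\}\ge y .
\]
So~\eqref{eq:AB} holds, and Lemma~\ref{lem:round} gives the ratio $\kappa/16$.

For hardness we may assume $100\kappa<1$. Choose an integer $u$ such that $\tau=\tau_\alpha(u)$ satisfies $w(\tau)/w(u)\le1.1\kappa$. Then $\tau<u$, so $(\alpha u/(\tau+1))^{\tau+1}<\alpha$ by the maximality of $\tau$. With $j=6\tau+5$,
\[
\frac{(2\alpha u)^{j+1}}{(j+1)!}\le\Big(\frac{2e\,\alpha u}{6(\tau+1)}\Big)^{6(\tau+1)}\le\alpha
\qquad\text{and}\qquad w(j)\le11\,w(\tau).
\]
The denominator of $\rho(u,j)$ is at least $\alpha w(u)/4$. Hence $\rho(u,j)\le88\,w(\tau)/w(u)<100\kappa$, and Lemma~\ref{lem:thin} applies.
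\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pav}]
Let $\Lambda=\ln(1/\alpha)$. We use $w(j)\ge\ln(j+1)$ for integers $j\ge1$, and $w(u)\le1+\ln u$ for real $u\ge1$.

For hardness, take $j=1$ and $u=\lfloor\alpha^{-1/2}/\Lambda\rfloor$ in Lemma~\ref{lem:thin}. As $\alpha\to0$ we have $(\alpha u)^2=o(\alpha)$ and $w(u)=(1/2+o(1))\Lambda$. So $\rho(u,1)=(2+o(1))/\Lambda$.

For the algorithm, fix a small rational $\eta>0$. Let $B=20$, and let $A$ be rational with $(1/2+\eta)\Lambda\le A\le(1/2+\eta)\Lambda+1$. It suffices to verify~\eqref{eq:AB} for all small enough $\alpha$, because Lemma~\ref{lem:round} then gives the ratio $(2-O(\eta)-o(1))/\Lambda$. The case $u\le1$ was handled above, so let $u>1$.

\emph{Case $y\ge u^{-4/5}$.} Take $j=\max\{1,\lfloor u^{1/5}/2\rfloor\}$. Then $y(u-j+1)\ge j$, so $\pi=1/2$. Also $u\le(2(j+1))^5$, which gives $w(u)\le10\,w(j)$. Both conditions hold once $A\ge10$.

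\emph{Case $y<u^{-4/5}$.} Now $u<(\eta\alpha)^{-5/4}$, so $w(u)\le5A/2$ for small $\alpha$. Let $j$ be the least positive integer with $w(u)\le A\,w(j)$. Since $w(7)>5/2$, we have $j\le7$. It remains to check the second condition. If $j=1$, then
\[
\frac{y\,w(u)}{\pi(y,u,1)}=2\max\Big\{y\,w(u),\frac{w(u)}u\Big\}\le4,
\]
because $u^{-4/5}(1+\ln u)\le2$. If $j\ge2$, the minimality of $j$ and the inequality $w(j-1)\ge2(j-1)/j$ give
\[
1+\ln u>(1+2\eta)\Lambda\,(j-1)/j .
\]
In particular $u\ge\alpha^{-1/2}/e$. For small $\alpha$ this implies $j\le u$ and $(u-j+1)/j\ge u/14$. Hence
\[
\frac{\pi(y,u,j)}y\ge\frac12\min\Big\{\frac1y,\;y^{j-1}\Big(\frac u{14}\Big)^j\Big\}
\ge\frac12\min\big\{u^{4/5},\;\eta^6(14e)^{-7}\alpha^{-2\eta}\big\}\ge A
\]
for small $\alpha$. It follows that $y\,w(u)\le yA\,w(j)\le w(j)\,\pi(y,u,j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
For (a), repeat the procedure of Lemma~\ref{lem:dense} with $\eta=\eps/4$ a total of $O(\alpha^{-d})$ times, and return the best committee.

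For (b), let $\zeta,\lambda$ be the constants of Gap-ETH. For constant $b$ and $\ell$, the construction has $n=s^{O(1)}$ and $m\le(3b)^{rs/b}$. Choose $b$ so large that building the election and running an $O(N^C)$ time algorithm on it takes time $O(2^{\zeta s})$. Let $\beta\le\alpha$ be a power of $1/2$, put $\gamma=\eps/5$, and choose a constant $\ell$ so large that $\beta$ is a multiple of $4^{-\ell}$ and $\xi\le\gamma$.

Now apply Lemma~\ref{lem:fpt}, and answer ``far'' if fewer than $k$ candidates survive. Otherwise the resulting election is $p$-regular with committee size $k$, and both $p$ and $k$ are constants. For large $s$ we have $n^*+4\gamma n<(\alpha+\eps)n$. So an $(\alpha+\eps)$-approximation distinguishes satisfiable from $\lambda$-far formulas, contrary to Gap-ETH.
\end{proof}

\section{Concluding Remarks and Future Directions}

Assuming ETH, how much an efficient algorithm can gain from outliers depends strongly on the rule. For the approval rule, no worst-case guarantee improves on choosing the committee as if there were no outliers. For PAV, the loss is only logarithmic in $1/\alpha$. The quantity $\kappa_w(\alpha)$ describes the loss for every concave Thiele rule, up to a constant factor.

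\paragraph{Future Directions}
We have not determined the exact ratio of PAV at a fixed $\alpha<1$, and the constants in Theorem~\ref{thm:thiele} are far apart. It would be interesting to obtain Theorem~\ref{thm:av} from $\mathsf P\ne\mathsf{NP}$; our reduction takes subexponential time and does not give this. Finally, the committee in our hard instances is a vanishing fraction of the candidates. Our results do not settle the best ratio when both $n^*/n$ and $m^*/m$ are constants.

\end{document}
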